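# Choosing the resampling variance on a plateau: optimal estimation and asymptotically exact inference for the density at a quantile

Claude

*Autonomous unpublished manuscript*

## Abstract

Farah, Latouche and Bouaziz (2025) estimate the density at a quantile by resampling, and choose the variance of the perturbations where the curve of estimates is flattest. Rules of this kind are widely used and need neither a threshold nor a noise level, but little is known about their accuracy. We analyse the rule on a geometric grid of variances, with right-censored data. Suppose that the bias grows regularly along the grid. Then the flattest window of $w$ increments satisfies an oracle inequality in $L^r$, with no logarithmic loss, if and only if $w>r$. If $w$ tends slowly to infinity, the ordinary Wald interval at the middle of the window has asymptotically exact coverage. With bounded perturbations, both results are optimal at every density that is convex or concave near the quantile. Three increments attain the local minimax mean squared error up to a constant. An interval with uniformly exact limiting coverage must be longer than the optimal estimation error by an unbounded factor, and the plateau interval achieves any factor that tends to infinity.

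## 1 Introduction

Standard errors, tests and sample size formulas for survival quantiles all involve the density of the survival time at the quantile (Kosorok, 1999; Farah, Bouaziz and Latouche, 2025). Lin, Zhang and Zhou (2015) estimate this number by perturbing the estimated quantile with Gaussian noise and regressing the estimated distribution function on the noise. Farah, Latouche and Bouaziz (2025), henceforth FLB, showed that the variance of the noise matters. They observed a range of variances over which the estimate barely moves, and proposed to search a grid for that plateau. Their consistency result concerns a deterministic variance, and the search is supported by simulations.

Similar advice is given in many other problems. Examples are the stable region of a Hill plot (Drees, de Haan and Resnick, 2000), the minimum volatility method (Politis, Romano and Wolf, 1999) and the quasi-optimality criterion (Tikhonov and Glasko, 1965). The advice rests on two beliefs: an estimate on the plateau is about as accurate as the best one on the curve, and its bias is small enough for the usual confidence interval. Neither is obvious. A noisy curve is flat in places by chance, and choosing a bandwidth after inspecting the estimates can invalidate the normal critical value (Armstrong and Kolesár, 2018).

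The closest theory concerns the first belief. Bauer and Reiß (2008) proved an oracle inequality for quasi-optimality in a Gaussian inverse problem, on average over a Gaussian prior for the signal. We borrow their idea of excluding accidental minima by small-ball probabilities. Kindermann, Pereverzyev and Pilipenko (2018) studied that criterion for linear functionals under conditions on the noise. Bickel and Sakov (2008) justified a related rule for the $m$ out of $n$ bootstrap.

More is known about methods calibrated to the noise level. Over Hölder classes, pointwise adaptation costs a logarithm (Lepski, 1990) and honest adaptive intervals do not exist (Low, 1997). Self-similarity conditions restore adaptive intervals and bands, with logarithmic factors (Picard and Tribouley, 2000; Giné and Nickl, 2010). For convex functions in Gaussian models, Cai and Low (2015) attained the optimal risk at each individual function, and Cai, Low and Xia (2013) built conservative intervals of optimal length. Deng, Han and Sen (2023) obtained exact limiting coverage at a fixed convex function with nonzero curvature.

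We prove both beliefs for the resampling estimator, and determine their limits. The results hold for fixed densities, uniformly over the classes considered, and require no smoothness of the censoring distribution. To our knowledge, the exact threshold on the window length is new, as is the validity of the normal critical value after plateau selection. We also determine how short an interval can be if its coverage is to converge to the nominal level uniformly over convex densities.

Section 2 defines the estimator and the selection rule. Section 3 gives the oracle inequality, its sharpness and the normal limit. Section 4 establishes optimality among all procedures, and Section 5 concludes. The proofs are in the Supplemental material that follows.

## 2 Methods

### 2.1 Preliminaries

A survival time $\tilde T$ with continuous distribution function $F$ is censored by an independent time $\tilde C$. The data are $n$ independent copies $(T_i,\Delta_i)$ of $T=\min(\tilde T,\tilde C)$ and $\Delta=\mathbb 1_{\tilde T\le\tilde C}$. Put $G(t)=\mathbb P(\tilde C\ge t)$ and $H=(1-F)G$.

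Fix $p\in(0,1)$ and $\tau>0$. Let $q$ be the $p$-quantile of $F$ and $I=[q-\tau,q+\tau]$. The class $\mathcal P(L)$ consists of the laws for which $F$ has an $L$-Lipschitz density $f$ on $I$, with
$$1/L\le f\le L\ \text{ on } I,\qquad F(q-\tau)\ge 1/L,\qquad H(q+\tau)\ge 1/L .$$
The target is $f(q)$. We write $\hat F$ for the Kaplan–Meier estimator of $F$, and $\hat q=\inf\{t:\hat F(t)\ge p\}$. If this set is empty, $\hat q$ is the largest observation. The $L^r$ norm of a random variable is $\|\cdot\|_r$.

### 2.2 Resampling procedure and plateau rule

Let $Z$ be symmetric with variance one. It is either standard Gaussian, as in FLB, or bounded in absolute value by a constant $z$. The procedure regresses $\sqrt n\{\hat F(\hat q+\sigma Z_b/\sqrt n)-p\}$ on $\sigma Z_b$, for $B$ independent copies $Z_b$ of $Z$. Like FLB, we study the limit $B\to\infty$. With $h=\sigma/\sqrt n$, Fubini's theorem gives this limit in closed form:
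$$\hat f(h)=\frac1h\,\mathbb E\big[Z\hat F(\hat q+hZ)\mid\text{data}\big]=\int K_h(t-\hat q)\,d\hat F(t),\tag{1}$$
where $K(u)=\mathbb E[Z\mathbb 1_{Z\ge u}]$ and $K_h=K(\cdot/h)/h$.

The function $K$ is the zero-bias density of $Z$ (Goldstein and Reinert, 1997). It is a bounded, unimodal, symmetric probability density, and it is Gaussian when $Z$ is. The resampling estimator is thus a kernel estimator with bandwidth $h$. The parametric rate announced in FLB does not hold in general, as Section 4 makes precise.

Fix $\rho>1$ and an integer $w\ge1$. The rule is the following.

**Step 1.** For $k=0,\dots,N$, set $\sigma_k=\rho^k$, $h_k=\sigma_k/\sqrt n$ and $\hat f_k=\hat f(h_k)$.

**Step 2.** For $j=0,\dots,N-w$, compute $V_j=\sum_{k=j}^{j+w-1}|\hat f_{k+1}-\hat f_k|$. Let $\hat\jmath$ be the first minimizer.

**Step 3.** Put $\hat k=\hat\jmath+\lfloor w/2\rfloor$. Report the estimate $\hat f_{\rm pl}=\hat f_{\hat k}$ and the standard error $\hat s=\hat s_{\hat k}$, where
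$$\hat s_k^2=\sum_t K_{h_k}(t-\hat q)^2\,\{\hat F(t)-\hat F(t-)\}^2 .$$

This is the minimal variation stage of Algorithm 1 in FLB, run on a geometric grid that grows with $n$. Throughout, the top of the grid satisfies
$$h_N\ge n^{-1/3},\qquad\text{and}\qquad h_N\le\begin{cases}1/\log n & \text{for Gaussian } Z,\\ \tau/(2z)&\text{for bounded } Z.\end{cases}\tag{2}$$

## 3 Theoretical results

We first describe the curve without its noise. Let $\bar f$ be an $L$-Lipschitz extension of $f$ from $I$ to $\mathbb R$, taken convex or concave when $f$ is. For all integers $k\le N$, including negative ones, put $h_k=\rho^k/\sqrt n$ and
$$b(h)=\int K(u)\{\bar f(q+hu)-f(q)\}\,du,\qquad b_k=b(h_k),\qquad \nu_k=(nh_k)^{-1/2}.$$
Thus $b_k$ is the smoothing bias and $\nu_k$ is the order of the noise. Define
$$A_k=\sum_{i<k}|b_{i+1}-b_i|,\qquad D_j=A_{j+w}-A_j .$$
Then $|b_k|\le A_k=O(h_k)$, and $D_j$ is the noiseless version of $V_j$. Finally, let
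$$R_n=\min_{0\le k\le N}(A_k+\nu_k),\qquad \kappa_n=\max_{0\le j\le N-w}\frac{|b_j|}{D_j+R_n}.$$

When the bias is monotone, $A_k=|b_k|$ and $R_n$ is the best balance between bias and noise on the grid. The index $\kappa_n$ is large only if the bias curve has a false plateau, meaning a window on which it is flat but far from zero. False plateaus are excluded by the following condition, which resembles the polished tail condition of Szabó, van der Vaart and van Zanten (2015).

**Condition (A).** For a fixed integer $\ell\ge1$ and a fixed $\gamma>1/2$, we have $A_{k+\ell}\ge\rho^{\gamma\ell}A_k$ whenever $k+\ell\le N$.

If (A) holds and $w\ge\ell$, then $\kappa_n\le1/(\rho^{\gamma\ell}-1)$. Here are two basic examples.

* Suppose $f$ is convex or concave on $I$. Then $b$ has constant sign by Jensen's inequality, and $|b|$ is convex with $b(0)=0$. Hence $A_k=|b_k|$, and (A) holds with $\ell=\gamma=1$.
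* Suppose $b(h)\sim c\,h^\beta$ as $h\to0$, with $c\ne0$ and $\beta\ge1$. Then (A) holds with $\ell=1$ and $\gamma=3/4$ once $h_N$ is small enough. If the grid reaches $n^{-1/(2\beta+1)}$, then $R_n\asymp n^{-\beta/(2\beta+1)}$. The case $f''(q)\ne0$ has $\beta=2$.

Our first result does not require (A).

**Proposition 3.1.** *Let $r\ge1$ and fix $w>r$. There is a constant $C$ such that, for all large $n$ and every law in $\mathcal P(L)$,*
$$\|\hat f_{\rm pl}-f(q)\|_r\le C(1+\kappa_n)R_n .$$

The role of $w$ has a simple explanation. A window with noise level $\nu_j\gg R_n$ looks flat by accident with probability of order $(R_n/\nu_j)^w$. Selecting it costs $\nu_j^r$. These contributions are summable only when $w>r$. The next result shows that neither this restriction nor the factor $\kappa_n$ can be removed.

**Proposition 3.2.** *Let $w$ be fixed.*

*(a) Suppose $\ell\le w\le r$. Along every sequence of laws in $\mathcal P(L)$ that satisfy (A) and $\sqrt nR_n\to\infty$,*
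$$\|\hat f_{\rm pl}-f(q)\|_r/R_n\to\infty .$$

*(b) Suppose $h_N\to0$ and $n^{1/5}h_N\to\infty$. There are densities $f_n$ on $[0,1]$, with $1/2\le f_n\le2$ and $|f_n''|\le1$, such that without censoring*
$$\mathbb P\big(|\hat f_{\rm pl}-f_n(q)|\ge c\,h_N^2\big)\ge1/2$$
*for some $c>0$ and all large $n$. For these densities $R_n=O(n^{-2/5})$ and $\kappa_nR_n=O(h_N^2)$.*

For the mean squared error, three increments are therefore necessary and sufficient. The classical quasi-optimality criterion, which has $w=1$, fails even for smooth convex densities.

We now turn to inference. In a long window, the noise is concentrated at the left end and the bias at the right end. The two ends decide which window is selected. The midpoint is asymptotically independent of that decision, and its bias is negligible.

**Proposition 3.3.** *Let $w\to\infty$ with $w=o(\log n)$. Uniformly over the laws in $\mathcal P(L)$ that satisfy (A),*
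$$\sup_x\Big|\mathbb P\Big(\frac{\hat f_{\rm pl}-f(q)}{\hat s}\le x\Big)-\Phi(x)\Big|\to0
\qquad\text{and}\qquad \hat s=O_{\mathbb P}\big(\rho^{w/4}R_n\big),$$
*where $\Phi$ is the standard normal distribution function.*

The plateau interval $\hat f_{\rm pl}\pm\Phi^{-1}(1-\alpha/2)\,\hat s$ thus has limiting coverage exactly $1-\alpha$. It needs no bias correction, no adjustment for selection and no estimate of the smoothness.

## 4 Optimality for convex or concave densities

Let $\mathcal C(L)$ be the set of laws in $\mathcal P(L)$ whose density is convex or concave on $I$. For $P\in\mathcal C(L)$, put
$$\psi(a)=\Big|\frac{f(q+a)+f(q-a)}2-f(q)\Big|,\qquad a_n=\max\{a\le\tau:\ \psi(a)\le(na)^{-1/2}\},$$
and $\omega_n(P)=(na_n)^{-1/2}$.

For a fixed density, $\omega_n$ is of order $n^{-1/3}$ at a kink and $n^{-2/5}$ when $f''(q)\ne0$. It is of order $n^{-1/2}$ exactly when $f$ is affine near $q$.

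The following bounds apply to all procedures, randomized or not. We call confidence intervals *asymptotically exact* on a class if their coverage converges to $1-\alpha\in(0,1)$ uniformly over that class.

**Proposition 4.1.** *(a) There is $c>0$ with the following property. For all large $n$ and every $P\in\mathcal C(L)$, there is $P'\in\mathcal C(2L)$ such that every estimator of $f(q)$ errs by at least $\omega_n(P)/2$, with probability at least $c$, under $P$ or under $P'$.*

*(b) If intervals $\mathcal I_n$ for $f(q)$ are asymptotically exact on $\mathcal C(2L)$, then for every $\lambda>0$ their lengths satisfy*
$$\liminf_n\ \inf_{P\in\mathcal C(L)}\ \mathbb P\big(|\mathcal I_n|\ge\lambda\,\omega_n(P)\big)\ge1-\alpha .$$

Part (a) is the counterpart, for this problem, of the local minimax bound of Cai and Low (2015). Part (b) is in the spirit of the impossibility results of Pfanzagl (2000) and Hirano and Porter (2012). It applies at every density in the class. The plateau rule matches both parts.

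**Corollary 4.1.** *Let $Z$ be bounded and let $N$ be the largest integer allowed by (2).*

*(a) For any fixed $w\ge3$, all large $n$ and every $P\in\mathcal C(L)$,*
$$\mathbb E\{\hat f_{\rm pl}-f(q)\}^2\le C\,\omega_n(P)^2 .$$

*(b) Let $\lambda_n>0$. Intervals that are asymptotically exact on $\mathcal C(2L)$, with length $O_{\mathbb P}(\lambda_n\omega_n(P))$ uniformly on that class, exist if and only if $\lambda_n\to\infty$. In that case the plateau interval has both properties whenever $w\to\infty$, $w=o(\log n)$ and $\rho^{w/4}\le\lambda_n$.*

In particular, the rule attains the parametric rate at every convex or concave density where the local minimax bound permits it. With Gaussian perturbations and $h_N\ge n^{-1/5}$, Proposition 3.1 still gives the optimal rates $n^{-1/3}$ at a kink and $n^{-2/5}$ when $f''(q)\ne0$.

## 5 Conclusion

Looking for a plateau is an optimal way to choose the resampling variance, under explicit conditions. The grid must grow with the sample size, since the best $\sigma$ is of order $n^{3/10}$ when $f''(q)\ne0$. Three increments suffice for estimation, and a slowly lengthening window gives asymptotically exact inference.

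The rule can be misled by a false plateau of the bias, as Proposition 3.2(b) shows. The grid should therefore stay within a region where convexity, concavity or (A) is credible. We have not analysed the preliminary search for local extrema in the algorithm of FLB, nor the finite-sample choice of $w$. The selection arguments rest on moment bounds, anti-concentration and a finite-dimensional normal approximation, which suggests that they will be useful for other plateau rules.

# Supplemental material: proofs and technical details

All bounds hold for large $n$, uniformly over $\mathcal P(L)$. The constants $c,C>0$ may depend on $\tau$, $L$, $\rho$, $\gamma$, $\ell$, the law of $Z$ and the orders of the moments. They depend on $w$ only when $w$ is declared fixed.

## S.1 Preliminaries

Write $\hat f_k=f(q)+b_k+e_k$ and $\delta_k=b_{k+1}-b_k$. For $0\le k\le N$ we have $\nu_k^2\le n^{-1/2}\le C\nu_k$. Define
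$$\tilde f_k(x)=\frac1n\sum_{i=1}^n\frac{\Delta_i\mathbb 1_{T_i\in I}}{G(T_i)}K_{h_k}(T_i-x),\qquad U_k(x)=\tilde f_k(x)-\mathbb E\tilde f_k(x).$$
Uncensored observations have subdensity $fG$ on $I$. Hence (2) and the Lipschitz condition give
$$\mathbb E\tilde f_k(x)=f(q)+b_k+O(|x-q|+n^{-1}),\qquad |x-q|\le\tau/2.\tag{S1}$$

**Lemma S.1.** *For $r\ge1$ and $0\le k\le N$, we have $\|\hat f_k-\tilde f_k(\hat q)\|_r\le Cn^{-1/2}$ and $\|e_k\|_r\le C\nu_k$.*

*Proof.* Let $Y(t)=\#\{i:T_i\ge t\}$ and
$$\eta=\sup_{t\le q+\tau}\big\{|\hat F(t)-F(t)|+|Y(t)/n-H(t)|\big\}.$$
Bitouzé, Laurent and Massart (1999) proved that, for an absolute constant $C_0$,
$$\mathbb P\Big(\sqrt n\sup_t\mathbb P(\tilde C>t)\,|\hat F(t)-F(t)|>x\Big)\le2.5\,e^{-2x^2+C_0x}.$$
Together with the Dvoretzky–Kiefer–Wolfowitz inequality, this gives $\|\eta\|_r\le Cn^{-1/2}$ for every $r$. The event $\mathcal E=\{\eta\le n^{-1/4}\}$ thus fails with probability smaller than any power of $n^{-1}$. Both $\hat f_k$ and $\tilde f_k$ are always $O(\sqrt n)$, so we may work on $\mathcal E$.

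On $\mathcal E$ we have $|\hat q-q|\le L\eta\le\tau/2$. The jump of $\hat F$ at an event time $t\in I$ is
$$\frac{1-\hat F(t-)}{Y(t)}=\frac{1+O(\eta)}{nG(t)}.$$
By (2), the jumps outside $I$ contribute $O(n^{-1})$ to (1). Therefore
$$\hat f_k=\{1+O(\eta)\}\tilde f_k(\hat q)+O(n^{-1}).\tag{S2}$$

The translates of a unimodal function form a VC-subgraph class. This remains true after subtracting, or multiplying by, a fixed function. For such a class with envelope $\Theta$, the supremum of the centred empirical mean has $L^r$ norm at most
$$Cn^{-1/2}\Big\|\Big\{n^{-1}\sum_i\Theta(T_i,\Delta_i)^2\Big\}^{1/2}\Big\|_r$$
(van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). We deduce that
$$\Big\|\sup_{|x-q|\le ah_k}|U_k(x)|\Big\|_r\le C\sqrt a\,\nu_k\qquad(a\ge1),\tag{S3}$$
$$\mathbb E\sup_{|x-q|\le ah_k}|U_k(x)-U_k(q)|\le C\sqrt a\,\nu_k\qquad(a\le1).\tag{S4}$$
Indeed, after multiplication by $h_k$, both classes have bounded envelopes with $\mathbb E\Theta^2\le Cah_k$, because $K$ is integrable and of bounded variation. For (S3) we also use Bernstein's inequality and $nh_k\ge1$.

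Since $h_k\ge n^{-1/2}$, we have $\mathbb P(L\eta>2^{i-1}h_k)^{1/(2r)}\le C2^{-i}$. Split according to the dyadic size of $|\hat q-q|/h_k$, and apply (S3) with exponent $2r$. This gives
$$\|U_k(\hat q)\mathbb 1_{\mathcal E}\|_r\le C\nu_k\sum_{i\ge0}2^{i/2}2^{-i}\le C\nu_k .$$
By (S1), all moments of $\tilde f_k(\hat q)$ are then bounded. Both claims follow from (S1) and (S2). ∎

**Lemma S.2.** *Let $\phi_k=\rho^{-k/2}K(\rho^{-k}\,\cdot)$ for $k\in\mathbb Z$. In $L^2(0,\infty)$, we have $\langle\phi_k,\phi_l\rangle\le C\rho^{-|k-l|/2}$. The Gram matrix of any $d$ distinct functions $\phi_k$ has smallest eigenvalue at least $c_d>0$.*

*Proof.* The first bound follows from $K\le K(0)$ and $\int K=1$.

The isometry $\phi\mapsto e^{y/2}\phi(e^y)$ maps the $\phi_k$ to distinct translates of one nonzero function in $L^2(\mathbb R)$. Taking Fourier transforms shows that they are linearly independent, since a nonzero trigonometric polynomial has isolated zeros.

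Suppose the smallest eigenvalue tended to zero along a sequence of $d$-tuples. Along a subsequence, each gap between consecutive indices is constant or tends to infinity. The Gram matrix then converges to a block diagonal matrix with positive definite blocks, a contradiction. ∎

The next lemma controls accidental plateaus. It makes no assumption on the shape of the bias.

**Lemma S.3.** *Let $w$ be fixed and $0<s<w$. For $0\le j\le N-w$,*
$$\mathbb E\,(V_j+n^{-1/2})^{-s}\le C\nu_j^{-s}.$$

*Proof.* Define $\tilde V_j$ like $V_j$, with $\tilde f_k(\hat q)$ in place of $\hat f_k$. Condition on $\hat q$ and on the observations with $T_i\le\hat q$. These observations and the number $n'$ of the others determine $\hat F$ up to $\hat q$. The other $n'$ pairs are therefore conditionally independent, with the law of $(T,\Delta)$ given $T>\hat q$. We may assume that $|\hat q-q|\le\tau/2$ and $n'\ge n/(2L)$, since both hold on $\mathcal E$.

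Put $h=h_j$. The vector of the $w$ increments in $\tilde V_j$ is a conditionally fixed vector plus $(nh)^{-1}\sum_{i=1}^{n'}X_i$, where
$$X_i=\frac{\Delta_i\mathbb 1_{T_i\in I}}{G(T_i)}\,\Psi\Big(\frac{T_i-\hat q}{h}\Big),\qquad \Psi=(K_{\rho^{l+1}}-K_{\rho^l})_{0\le l<w}.$$
The $X_i$ are bounded and vanish with conditional probability at least $1/L$. For $v\in\mathbb R^w$, the Cauchy–Schwarz inequality gives, conditionally,
$$\operatorname{Var}(v^\top X_i)\ge\frac1L\,\mathbb E(v^\top X_i)^2\ge\frac h{L^2}\int_0^{\tau/(2h)}\{v^\top\Psi(u)\}^2du\ge ch|v|^2 .$$
The last step uses Lemma S.2 and (2). The range of integration contains the positive support of $\Psi$ when $Z$ is bounded, and it tends to $(0,\infty)$ when $Z$ is Gaussian.

By symmetrization, $|\mathbb Ee^{iv^\top X_1}|^2\le1-ch|v|^2$ for $|v|\le v_0$, where $v_0>0$ is a constant. The concentration inequality of Esseen (1968) states that any random vector $X$ in $\mathbb R^w$ satisfies
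$$\sup_x\mathbb P(|X-x|\le1)\le C(w,v_0)\int_{|v|\le v_0}|\mathbb Ee^{iv^\top X}|\,dv .$$
So $\sum_iX_i$ falls in any unit ball with conditional probability at most $C(nh)^{-w/2}$.

For $t\ge n^{-1/2}$ we have $nht\ge1$, and a ball of radius $nht$ is covered by $C(nht)^w$ unit balls. After absorbing $\mathbb P(\mathcal E^c)$, we obtain
$$\mathbb P(\tilde V_j\le t)\le C(t/\nu_j)^w,\qquad t\ge n^{-1/2}.$$
Integration proves the lemma for $\tilde V_j$, with any exponent below $w$. Finally,
$$\frac1{V_j+n^{-1/2}}\le\frac{1+\sqrt n\,|V_j-\tilde V_j|}{\tilde V_j+n^{-1/2}} .$$
All moments of the numerator are bounded by Lemma S.1, so Hölder's inequality completes the proof. ∎

We record a consequence. Let $X\ge0$ be any random variable with $\|X\|_2\le a$, where $a\ge cn^{-1/2}$. Lemma S.3 with $w=1$ and $s=2/3$, and Hölder's inequality, give
$$\mathbb P\big(|\hat f_{j+1}-\hat f_j|\le X\big)\le\mathbb E\Big(\frac{X+n^{-1/2}}{|\hat f_{j+1}-\hat f_j|+n^{-1/2}}\Big)^{1/2}\le C\Big(\frac a{\nu_j}\Big)^{1/2}.\tag{S5}$$

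**Lemma S.4.** *Consider any sequence of laws in $\mathcal P(L)$. Take $d$ distinct indices, depending on $n$, each satisfying $k\to\infty$ and $h_k\to0$. Put*
$$\Gamma_{kl}=\frac1n\int_IK_{h_k}(t-q)K_{h_l}(t-q)\frac{f(t)}{G(t)}\,dt .$$

*(i) The matrix $(\Gamma_{kl}/(\nu_k\nu_l))$ has eigenvalues between two positive constants depending on $d$. Its entries are at most $C\rho^{-|k-l|/2}$.*

*(ii) On an extension of the probability space, there is a centred Gaussian vector $\xi$ with covariance $\Gamma$ such that $e_k=\xi_k+o_{\mathbb P}(\nu_k)$.*

*(iii) $\hat s_k^2/\Gamma_{kk}\to1$ in probability.*

*Proof.* Part (i) follows from Lemma S.2, since $L^{-1}\le f/G\le L^2$ on $I$ and the tails of the kernels outside $I$ are negligible.

For (ii), note that $|\hat q-q|/h_k\to0$ in probability and $n^{-1/2}=o(\nu_k)$. Hence (S1), (S2) and (S4) give $e_k=U_k(q)+o_{\mathbb P}(\nu_k)$. The vector $(U_k(q)/\nu_k)$ is a sum of independent centred vectors whose entries are $O(\nu_k)=o(1)$. Its covariance differs from the matrix in (i) by $o(1)$. By Lindeberg's theorem, its Prokhorov distance from the corresponding Gaussian law tends to zero. Strassen's theorem provides the coupling.

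For (iii), replace the jumps of $\hat F$ by $1/(nG)$ as in (S2). Next replace $\hat q$ by $q$. This changes the sum by $o_{\mathbb P}(\nu_k^2)$, by Markov's inequality and the bound
$$\int\sup_{|v|\le a}|K^2(u-v)-K^2(u)|\,du\le Ca .$$
The resulting sum has mean $\Gamma_{kk}$ and variance $O(\nu_k^6)$. ∎

We now introduce a deterministic reference window. Let $j_*$ be the largest $j\in\{0,\dots,N-w\}$ with $A_{j+w}\le\nu_j$. Put
$$\nu_*=\nu_{j_*},\qquad S=\sum_{k=j_*}^N|e_k| .$$

**Lemma S.5.** *Let $w=o(\log n)$. Then $j_*$ exists and tends to infinity, and*
$$R_n/2\le\nu_*\le\rho^{w/2}R_n,\qquad V_{j_*}\le\nu_*+2S,\qquad\|S\|_r\le C\nu_* .\tag{S6}$$
*On the event $\hat\jmath\ge j_*$, we have $D_{\hat\jmath}\le\nu_*+4S$. If (A) holds and $w\ge\ell$, then also*
$$D_j\ge c\rho^{\gamma(j-j_*)}\nu_*\ \text{ for } j>j_*,\qquad \mathbb P(|\hat\jmath-j_*|>M)\le C\rho^{-M/4}.\tag{S7}$$
*The constants do not depend on $w$ or $M$.*

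*Proof.* Since $A_{j+w}\le C\rho^wh_j$, the inequality defining $j_*$ holds whenever $h_j\le c\rho^{-w}n^{-1/3}$. With (2), this proves that $j_*$ exists and tends to infinity.

Clearly $R_n\le A_{j_*}+\nu_*\le2\nu_*$. Let $k$ attain the minimum in $R_n$. If $k\le j_*+w$, then $\nu_*\le\rho^{w/2}\nu_k$. Otherwise the maximality of $j_*$ gives $A_k\ge A_{j_*+1+w}>\rho^{-1/2}\nu_*$. In both cases $\nu_*\le\rho^{w/2}R_n$.

Lemma S.1 and a geometric sum bound $\|S\|_r$. For $j\ge j_*$ we have $|V_j-D_j|\le2S$. Since $D_{j_*}\le\nu_*$ and $V_{\hat\jmath}\le V_{j_*}$, the bounds on $V_{j_*}$ and $D_{\hat\jmath}$ follow.

Under (A), for $j>j_*$,
$$D_j\ge(1-\rho^{-\gamma\ell})A_{j+w}\ge c\rho^{\gamma(j-j_*)}A_{j_*+1+w}\ge c\rho^{\gamma(j-j_*)}\nu_* .$$
Markov's inequality for $S$ now gives $\mathbb P(\hat\jmath>j_*+M)\le C\rho^{-\gamma M}$.

If $\hat\jmath=j<j_*$, then $|\hat f_{j+1}-\hat f_j|\le V_{j_*}$. By (S5), this has probability at most $C\rho^{-(j_*-j)/4}$. Summing over $j<j_*-M$ finishes the proof. ∎

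## S.2 Proof of Proposition 3.1

The reported estimate lies in the selected window, so
$$|\hat f_{\rm pl}-f(q)|\le V_{j_*}+|b_{\hat\jmath}|+|e_{\hat\jmath}| .$$
If $\hat\jmath\ge j_*$, then $|e_{\hat\jmath}|\le S$ and $|b_{\hat\jmath}|\le\kappa_n(\nu_*+4S+R_n)$. If $\hat\jmath<j_*$, then $|b_{\hat\jmath}|\le A_{j_*}\le\nu_*$. By (S6), all these terms have $L^r$ norm at most $C(1+\kappa_n)R_n$.

It remains to bound $e_{\hat\jmath}$ when $\hat\jmath<j_*$. Choose $r<s<s'<w$. Apply Hölder's inequality, with Lemma S.3 at exponent $s'$ and high moments of the other factors:
$$\mathbb E\big[|e_j|^r\mathbb 1_{\hat\jmath=j}\big]\le\mathbb E\Big[|e_j|^r\Big(\frac{V_{j_*}+n^{-1/2}}{V_j+n^{-1/2}}\Big)^s\Big]\le C\nu_j^{r-s}\nu_*^s=C\nu_*^r\rho^{-(s-r)(j_*-j)/2}.$$
The sum over $j<j_*$ is at most $C\nu_*^r\le CR_n^r$. ∎

## S.3 Proof of Proposition 3.2

**(a)** By (S6), $\nu_*\asymp R_n$, and hence $h_{j_*}\to0$. Fix integers $0\le i<M$ and put $j=j_*-i$. Apply Lemma S.4 to the grid indices within $M+w$ of $j_*$. For the windows with $|k-j_*|\le M$, set
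$$V_k'=\sum_{l=k}^{k+w-1}|\delta_l+\xi_{l+1}-\xi_l| ,$$
so that $V_k=V_k'+o_{\mathbb P}(\nu_*)$. We use Lemma S.4(i) only for subvectors of dimension at most $w+3$. The constants below therefore depend on neither $i$ nor $M$.

For $0<\varepsilon<1$, consider the event
$$\mathcal B=\{4\nu_j\le\xi_j\le5\nu_j,\ V_j'\le\varepsilon\nu_*\}.$$
It defines a set of volume $c\nu_j(\varepsilon\nu_*)^w$ for the vector $(\xi_j,\dots,\xi_{j+w})$. As $D_j\le\nu_*\le\nu_j$, this set lies in $[-7\nu_j,7\nu_j]^{w+1}$, where the Gaussian density is at least $c\nu_j^{-w-1}$. Thus
$$\mathbb P(\mathcal B)\ge c\,\varepsilon^w\rho^{-iw/2}.$$

Condition on any value of this vector in $\mathcal B$. Each window $k\ne j$ has an increment involving an index outside $\{j,\dots,j+w\}$. That increment has conditional variance at least $c\nu_k^2$. The conditional probability of $V_k'\le2\varepsilon\nu_*$ is therefore at most $C\varepsilon\nu_*/\nu_k$.

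For $k>j_*$ there is a second bound. We have $D_k\ge c\nu_*$ by (S7), and every $\xi_l$ has conditional second moment at most $C\nu_l^2$. For small $\varepsilon$, Markov's inequality bounds the same probability by $C\nu_k/\nu_*$. The sum of these probabilities over $k\ne j$ is thus at most
$$C\sum_k\min(\varepsilon\nu_*/\nu_k,\ \nu_k/\nu_*)\le C\sqrt\varepsilon .$$
Fix $\varepsilon$ so that this is at most $1/2$.

With probability at least $c\rho^{-iw/2}$, the event $\mathcal B$ occurs and all other $V_k'$ exceed $2\varepsilon\nu_*$. Discard an event of probability $C\rho^{-M/4}+o(1)$, using (S7) and the coupling. We then have $\hat\jmath=j$ and
$$|\hat f_{\rm pl}-f(q)|\ge e_j-|b_j|-V_j\ge\nu_j .$$
Letting $n\to\infty$ and then $M\to\infty$ gives
$$\liminf_n\ \nu_*^{-r}\,\mathbb E\big[|\hat f_{\rm pl}-f(q)|^r\mathbb 1_{\hat\jmath=j_*-i}\big]\ge c\rho^{i(r-w)/2}\ge c .$$
These events are disjoint for different $i$. Summing over arbitrarily many values of $i$ proves (a).

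**(b)** Take $\tau<\min(p,1-p)$ and $L$ large. Let $M\ge w$ be an integer to be chosen. There is a smooth even function $g$, supported in $[-1,1]$, with
$$g(0)=1,\qquad\int g=0,\qquad\int K(u)g(\rho^{-k}u)\,du=0\quad(0\le k\le M).$$
Indeed, evaluation at zero is not a linear combination of finitely many $L^2$-continuous functionals.

Set $f_n(t)=1+\varepsilon h_N^2\,g((t-p)/h_N)$, with $\varepsilon=1/\|g''\|_\infty$. For large $n$ this law belongs to $\mathcal P(L)$, with $q=p$ and with $L$ independent of $M$. We have $|b(h)|\le Ch^2$, which gives the stated bounds on $R_n$ and $\kappa_nR_n$.

By construction, $b_k=-\varepsilon h_N^2$ for $N-M\le k\le N$. Hence $D_{N-w}=0$ and $\|V_{N-w}\|_2\le C\nu_N$. By (S5),
$$\mathbb P(\hat\jmath<N-M)\le C\sum_{j<N-M}(\nu_N/\nu_j)^{1/2}\le1/4$$
for a sufficiently large $M$. On the complementary event, the error is $-\varepsilon h_N^2+O_{\mathbb P}(\nu_N)$. Since $\nu_N=o(h_N^2)$, the claim follows. ∎

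## S.4 Proof of Proposition 3.3

It suffices to treat an arbitrary sequence of admissible laws. Fix $M$. Put $m=\lfloor w/2\rfloor$ and
$$\mathcal J=\{j\le N-w:\ |j-j_*|\le M\}.$$
All indices in $\mathcal J$ and $\mathcal J+m$ tend to infinity, and their bandwidths are at most $\rho^{-w/2}h_N\to0$. Lemma S.4 applies to them. The normalized covariances between the two blocks tend to zero, so we may take the Gaussian blocks $(\xi_j)_{j\in\mathcal J}$ and $(\xi_{j+m})_{j\in\mathcal J}$ to be independent.

For $j<j'$ in $\mathcal J$, the common part of the two windows cancels:
$$V_j-V_{j'}=\sum_{k=j}^{j'-1}\big(|\hat f_{k+1}-\hat f_k|-|\hat f_{k+w+1}-\hat f_{k+w}|\big).$$
The noise at the right end is $O_{\mathbb P}(\rho^{-w/2}\nu_*)$. Thus $V_j-V_{j'}=W_j-W_{j'}+o_{\mathbb P}(\nu_*)$, where
$$W_j=\sum_{k\in\mathcal J,\,k<j}\big(|\delta_{k+w}|-|\delta_k+\xi_{k+1}-\xi_k|\big).$$

Given the other coordinates of the first block, $W_j-W_{j'}$ has the form $|\xi_j-x|+y$. By Lemma S.4(i), the conditional density of $\xi_j$ is at most $C_M/\nu_*$. Hence
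$$\mathbb P(|W_j-W_{j'}|\le\varepsilon\nu_*)\le C_M\varepsilon\qquad\text{for every }\varepsilon>0 .$$
Let $\tilde\jmath$ minimize $W_j$ over $\mathcal J$. This bound and (S7) give
$$\limsup_n\mathbb P(\hat\jmath\ne\tilde\jmath)\le C\rho^{-M/4}.$$
The index $\tilde\jmath$ depends only on the first block. Therefore $\xi_{\tilde\jmath+m}/\Gamma_{\tilde\jmath+m,\tilde\jmath+m}^{1/2}$ is exactly standard normal.

For $j\in\mathcal J$, Condition (A) and $A_{j_*+w}\le\nu_*$ give $|b_{j+m}|\le C_M\rho^{-\gamma w/2}\nu_*$. On the other hand, $\nu_{j+m}$ is of order $\rho^{-w/4}\nu_*$. Since $\gamma>1/2$, the bias is $o(\nu_{j+m})$. Parts (ii) and (iii) of Lemma S.4 now yield
$$\frac{\hat f_{j+m}-f(q)}{\hat s_{j+m}}=\frac{\xi_{j+m}}{\Gamma_{j+m,j+m}^{1/2}}+o_{\mathbb P}(1),\qquad j\in\mathcal J .$$
The Kolmogorov distance in the proposition thus has upper limit at most $C\rho^{-M/4}$. Let $M\to\infty$.

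Finally, (S7) and Lemma S.4 give $\hat s=O_{\mathbb P}(\rho^{-w/4}\nu_*)$. By (S6), this is $O_{\mathbb P}(\rho^{w/4}R_n)$. ∎

## S.5 Proof of Proposition 4.1

We treat convex $f$. For concave $f$, reverse the signs of all perturbations. Write $a=a_n$ and $\omega=\omega_n(P)$. The function $\psi$ is convex and nondecreasing, with $\psi(0)=0$ and $\psi(t)\le Lt$. In particular, $a\ge cn^{-1/3}$ and $\omega\to0$ uniformly.

*Perturbations that preserve the quantile.* Given a bounded function $g$ on $I$, define a measure $F_g$ with density $f+g$ on $I$. To the left and right of $I$, multiply $dF$ by
$$1-\frac{\int_{q-\tau}^qg}{F(q-\tau)}\qquad\text{and}\qquad1-\frac{\int_q^{q+\tau}g}{1-F(q+\tau)},$$
respectively. For small real $g$, this is a distribution with $p$-quantile $q$. We leave the censoring law unchanged.

The ratio $dF_g/dF$ is affine in $g$ and has mean one. Let $\Lambda_g=\prod_i(dF_g/dF)(\tilde T_i)$. Even for complex $g$,
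$$\mathbb E|\Lambda_g-1|^2\le\exp\Big(Cn\int_I|g|^2\Big)-1.\tag{S8}$$

*A strictly convex neighbour.* Fix $x\ge1$. Let $a'$ be the largest number in $(0,\tau]$ with $\psi(a')\le2x\omega$. Then $a\le a'\le2xa$. This is clear if $a=\tau$, and otherwise follows from $\psi(a)=\omega$ and convexity.

Let $\mu$ be the slope of the chord of $f$ over $J=[q-a',q+a']$. Define $f^x=f$ on $I\setminus J$, and
$$f^x(q+a'u)=f(q)+\mu a'u+x\omega(1+u^2),\qquad|u|\le1 .$$
The chord minus $f$ is concave on $J$, vanishes at the ends, and equals $\psi(a')$ at $q$. It therefore lies between $0$ and $2\psi(a')$, and its slopes at the ends have absolute value at least $\psi(a')/a'$. The first fact gives
$$|f(q+a'u)-f(q)-\mu a'u|\le2x\omega,\qquad\int_I(f^x-f)^2\le Cx^3/n.\tag{S9}$$

If $a'<\tau$, then $\psi(a')=2x\omega$. In this case $f^x$ joins $f$ continuously at both ends of $J$, and the bound on the slopes shows that $f^x$ is convex and $L$-Lipschitz on $I$. If $a'=\tau$, then $f^x$ is a convex quadratic on $I$, with Lipschitz constant at most $L+o(1)$. In both cases the corresponding law belongs to $\mathcal C(2L)$ for large $n$. Its target is $\theta_x=f(q)+x\omega$.

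**(a)** Take $x=1$ and call this law $P'$. By (S8) and (S9), the chi-square divergence between the two samples is bounded. Their total variation distance is thus at most $1-c$. The targets differ by $\omega$, so Le Cam's two-point bound proves (a).

**(b)** Take any sequence $P_n\in\mathcal C(L)$. We claim that, for every $x\ge1$,
$$\mathbb P_{P_n}(\theta_x\in\mathcal I_n)\to1-\alpha.\tag{S10}$$

Put $\chi_n(u)=(f-f^x)(q+a'u)/\omega$. By (S9), $\chi_n(u)+x(1+u^2)$ is convex and bounded by $2x$ on $[-1,1]$. Every subsequence therefore has a further subsequence along which $\chi_n$ converges in $L^2[-1,1]$ to some $\chi$. It suffices to prove (S10) along such a subsequence.

Given $\varepsilon>0$, choose a smooth $g$, supported in $(-1,1)$, with $g(0)=0$ and $\|g-\chi\|_{L^2}\le\varepsilon$. For $s\in\mathbb C$, define
$$g_s=f^x-f+s\,\omega\,g\Big(\frac{\cdot-q}{a'}\Big),\qquad \pi_n(s)=\mathbb E_{P_n}\big[\mathbb 1_{\theta_x\in\mathcal I_n}\Lambda_{g_s}\big].$$
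Each $\pi_n$ is a polynomial. By (S8) and (S9), these polynomials are bounded on compact subsets of $\mathbb C$, uniformly in $n$.

For real $s$ with $|s|\,\|g''\|_\infty\le2x$, the function $f+g_s$ is convex. It has the same slopes as $f^x$ at the ends of $J$, and its value at $q$ is $\theta_x$. The corresponding law lies in $\mathcal C(2L)$ for large $n$. Asymptotic exactness thus gives $\pi_n(s)\to1-\alpha$ on a real interval. By Vitali's theorem, the convergence holds on all of $\mathbb C$, and in particular at $s=1$.

At $s=1$ we have
$$n\int_I|g_1|^2=n\omega^2a'\,\|g-\chi_n\|_{L^2}^2\le2x\varepsilon^2+o(1).$$
Hence (S8) gives
$$\limsup_n\big|\pi_n(1)-\mathbb P_{P_n}(\theta_x\in\mathcal I_n)\big|\le\big(e^{Cx\varepsilon^2}-1\big)^{1/2}.$$
Letting $\varepsilon\to0$ proves (S10).

Now integrate (S10) over $x\in[1,M+1]$. The set of such $x$ with $\theta_x\in\mathcal I_n$ has Lebesgue measure at most $\lambda+M\mathbb 1_{|\mathcal I_n|\ge\lambda\omega}$. Therefore
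$$(1-\alpha)M\le\lambda+M\liminf_n\mathbb P_{P_n}(|\mathcal I_n|\ge\lambda\omega).$$
Divide by $M$ and let $M\to\infty$. ∎

## S.6 Proof of Corollary 4.1

Let $h_k$ be the largest grid point with $zh_k\le\min(a_n,\tau/2)$. It exists because $a_n\ge cn^{-1/3}$, and it satisfies $h_k\ge a_n/(2z\rho)$. The kernel is symmetric and supported in $[-z,z]$, so
$$A_k=|b_k|\le\psi(zh_k)\le\omega_n(P),\qquad \nu_k\le C\omega_n(P).$$
Thus $R_n\le C\omega_n(P)$.

Condition (A) holds with $\ell=\gamma=1$, so $\kappa_n\le1/(\rho-1)$. Part (a) follows from Proposition 3.1 with $r=2$. In part (b), sufficiency follows from Proposition 3.3 applied to $\mathcal P(2L)$. Necessity follows from Proposition 4.1(b), applied along any subsequence on which $\lambda_n$ is bounded. ∎
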